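# WRONG RULES THAT NO EFFICIENT LEARNER CAN FIND: A TWO-THIRDS LAW FOR NEURO-SYMBOLIC REPAIR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A misspecified rule table may have a unique minimum-edit repair, but can any efficient learner find it? We answer this question for every table on two uniformly distributed concept slots. We assume only that the concepts could be learned by statistical queries if concept labels were available. Two tables can then be told apart from task labels in polynomial time exactly when no *signed cross-shortcut* links them. This algebraic condition determines how many corruptions can be repaired efficiently, and the answer has a sharp transition. With $n$ concepts and at most $2n/3-O(\log n)$ labels, no nonconstant table supports efficient repair of even one corruption, although almost all are identifiable after $\Omega(n)$ corruptions. With at least $(2/3+\varepsilon)n$ labels, almost every table supports efficient repair up to its full certified radius of $(1-o(1))n$. Addition also attains its certified radius. The negative results are worst-case over perception. They hold for all polynomial-time algorithms if learning parity with noise is hard, and unconditionally for statistical-query algorithms. The constant $2/3$ follows from a non-immersion theorem for projective spaces and a matching probabilistic Bézout argument.

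## 1 INTRODUCTION

A neuro-symbolic model learns its concepts through a symbolic program. If the program is wrong, the learner faces a circular problem: it needs concepts to check the rules, and rules to learn the concepts. When can this circle be broken in polynomial time?

Anonymous (2027) isolate the symbolic part of the problem. They certify when the intended table $K^\star$ is the unique minimum-edit repair of a supplied table $K$, and prove that addition on $n$ concepts tolerates $n-2$ corruptions. Their networks nevertheless miss certified repairs. One encoder succeeds in 48 of 50 MNIST runs and 10 of 50 SVHN runs. On a particularly difficult table, pretraining with concept labels removes the failure. Their theory does not cover recovery, so it leaves open whether such gaps belong to an optimizer or to every efficient method.

We take the pretraining control as our assumption: perception is learnable with concept labels, but the learner receives none. Three questions follow. *Detection*: which pairs of tables can be told apart efficiently? *Repair*: how many corruptions of a given table can be corrected efficiently? *Prevalence*: how often does this number equal the certified radius?

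The obstruction is a pair of signed patterns, one for each slot, that task labels reveal neither separately nor together. Each label imposes three equations on the pair, which has about $2n$ degrees of freedom. This suggests a transition at $2n/3$ labels. Counting alone does not prove it, because the equations are nonlinear, their solutions must be real, and their coefficients are sparse and dependent.

Our contributions are:

1. **An exact certificate for efficient repair.** We characterize the efficiently distinguishable pairs of tables and derive the efficient repair radius of every table.
2. **A two-thirds law.** Below the threshold, efficient learners can be guaranteed to recover only the label counts. Above it, identifiability implies efficient recovery for almost every table.
3. **A reference-free guarantee.** A condition on the supplied table alone ensures that every error other than a renaming of concepts is efficiently detectable. Addition satisfies it.

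## 2 RELATED WORK

Research on reasoning shortcuts asks when task labels determine the concepts (Marconato et al., 2023; Tao et al., 2024; He & Li, 2025). Wang et al. (2023) and Bortolotti et al. (2025) also treat unknown inference layers, and Yang et al. (2024) learn with inaccurate rules. The closest work is Anonymous (2027), whose model and minimum-edit criterion we adopt. These guarantees concern identifiability or risk. We characterize repair under a bound on computation.

Statistical queries can be simulated from noisy labels (Kearns, 1998) and from sufficiently informative coarse labels (Fotakis et al., 2021). Singular noise matrices can make learning hard (Diakonikolas et al., 2025). Those results concern learning a classifier through a label channel on one input. Our target is the table itself, and each slot's channel depends on what is known about the other slot. The algorithm borrows parameter guessing from Kearns, the use of one view to train another from Blum & Mitchell (1998), and competing advocates from refereed games (Feige & Kilian, 1997).

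Additional supervision is known to give computational advantages on specially constructed tasks (Wies et al., 2023; Karchmer, 2024; Golowich et al., 2024). Our hard instances combine parities that leak their secret (Daniely & Malach, 2020) with the key-dependent encryption argument of Applebaum et al. (2009). Here the tables are arbitrary, and hardness holds precisely where the algorithm does not apply.

## 3 PROBLEM FORMULATION

Let $\mathcal V=\{0,\dots,n-1\}$ and let $\mathcal Y$ contain $q\ge2$ labels. Concepts $(c_1,c_2)$ are uniform on $\mathcal V^2$. Given the concepts, images $x_i\sim P_i(\cdot\mid c_i)$ are independent. The learner observes $(x_1,x_2,y)$ with $y=K^\star(c_1,c_2)$. Images have $\mathrm{poly}(d)$ bits. Running time is measured as $d$ grows, with $n$ and $q$ fixed.

We write $\|\cdot\|$ for the maximum norm, $e_a$ for coordinate vectors, and $\mathbf 1$ for the all-ones vector. The *profile* of a feature $f$ in slot $i$ is the vector $\bar f(u)=\mathbb E[f(x_i)\mid c_i=u]$. Conditional independence gives

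$$\mathbb E[\mathbb 1\{y=y_0\}f(x_1)g(x_2)]=\Gamma^{K^\star}_{y_0}(\bar f,\bar g),\qquad \Gamma^K_y(\alpha,\beta)=\frac1{n^2}\sum_{K(u,v)=y}\alpha(u)\beta(v).\tag{1}$$

Let $\Gamma^K$ be the vector of these $q$ bilinear forms.

A *concept learner* $\mathcal L$ is a randomized polynomial-time algorithm with tolerance $\tau\ge1/\mathrm{poly}(d)$ and error bound $\eta=o(1)$. It submits features with values in $[-1,1]$, given as circuits, and receives their profiles to within $\tau$. A classifier is *accurate* if its error on every class is at most $\eta$. The perception model $P=(P_1,P_2)$ is *$\mathcal L$-learnable* if, in each slot and against every valid way of answering, $\mathcal L$ returns an accurate classifier with probability at least $1/2$. This is statistical-query learning with concept labels. It includes training procedures that tolerate small errors in bounded gradients (Feldman et al., 2017).

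A problem is *efficiently solvable* if, for every $\mathcal L$, some polynomial-time algorithm solves it from examples $(x_1,x_2,y)$ with probability $1-o(1)$, uniformly over $\mathcal L$-learnable $P$.

Let $\mathrm{ed}$ count differing cells. Let $D(K^\star)$ be the fewest cells changed by a nonidentity pair of row and column permutations. If $D(K^\star)>0$, all rows are distinct and so are all columns, so every zero-loss concept remapping is a pair of permutations. The *certified radius* of Anonymous (2027) is then

$$\rho(K^\star)=\lfloor(D(K^\star)-1)/2\rfloor.$$

Their margin $\Delta$ is positive when the identity remapping with $K^\star$ is the unique zero-loss explanation nearest to $K$.

A *sound* repair algorithm receives $K$ and a promise that the true table is within $t$ edits. It may abstain, but it returns a wrong table with probability $o(1)$, whichever table is true. This excludes hard-coding the answer. The *efficient radius* $\rho_{\rm eff}(K^\star)$ is the largest $t$ for which a sound efficient algorithm recovers $K^\star$ from every $K$ within $t$ edits.

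Our computational assumption is *learning parity with noise* (LPN; Blum et al., 1993). For a uniform secret $s\in\mathbb F_2^d$, samples $(r,\langle r,s\rangle+\nu)$ with $r$ uniform and $\nu\sim\mathrm{Bernoulli}(1/8)$ cannot be distinguished from uniform in polynomial time.

## 4 SIGNED CERTIFICATES

**Signed cross-shortcuts.** A feature has one profile if $K$ generated the data and possibly another if $K'$ did. We record the two profiles as a pair. For each slot $i$, form a list $G_i$ containing $(\mathbf 1,\mathbf 1)$ and one entry from each row of Table 1. The two slots may use different choices, vectors, and matrices.

Table 1: Choices for one slot. Here $\|\alpha\|=\|\alpha'\|=1$, and $A,A'$ are row-stochastic.

| Hypothesis | A pattern is hidden | The concepts can be read |
|---|---|---|
| $K$ | $(\alpha,0)$ | $(e_a,Ae_a)$ for all $a\in\mathcal V$ |
| $K'$ | $(0,\alpha')$ | $(A'e_a,e_a)$ for all $a\in\mathcal V$ |

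The last column describes a classifier that is correct under one hypothesis and has some confusion matrix under the other. Define

$$\delta_{\rm sgn}(K,K')=\min_{G_1,G_2}\ \max_{(\alpha,\alpha')\in G_1,\ (\beta,\beta')\in G_2}\big\|\Gamma^K(\alpha,\beta)-\Gamma^{K'}(\alpha',\beta')\big\|.\tag{2}$$

The minimum exists by compactness. Lists attaining zero form a *signed cross-shortcut*, and we call the tables *linked*. Every table is linked to its row and column permutations. Linkage is a finite union of systems of real polynomial equations and inequalities, so it is decidable before training.

**Locks.** A *two-sided lock* of $K$ is a pair of nonzero real vectors with

$$\Gamma^K(\alpha,\mathbf 1)=\Gamma^K(\mathbf 1,\beta)=\Gamma^K(\alpha,\beta)=0.\tag{3}$$

A *one-sided lock* is a nonzero vector $\alpha$ with $\Gamma^K(\alpha,\cdot)=0$ or $\Gamma^K(\cdot,\alpha)=0$. A table with neither kind is *lock-free*. Two tables with two-sided locks and equal label counts are linked: choose the hidden entry everywhere in Table 1.

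## 5 WHAT THE CERTIFICATES DETERMINE

**Theorem 1** (Exact detection criterion). *Let $K\ne K'$.*

*(a) If $\delta_{\rm sgn}(K,K')>0$, deciding which table generated the data is efficiently solvable, using only statistical queries.*

*(b) If $\delta_{\rm sgn}(K,K')=0$, then under LPN there are perception models, all learnable by one $\mathcal L$, on which every polynomial-time test has negligible advantage. Unconditionally, there are such models on which constant advantage from $Q$ statistical queries of tolerance $\tau'$ requires $Q/\tau'^2=\Omega(2^d)$.*

For (a), we answer the concept learner's queries using a small set of features with guessed profiles. Either it succeeds, or one of its queries supplies a new profile direction. Advocates for the two tables take turns extending their classifiers in this way. If both could stop with consistent claims, those claims would link the tables. For (b), images encrypt their concepts and the hidden patterns carry the key. Complete proofs appear in Appendix A.

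Upper bounds on $\rho_{\rm eff}$ below assume LPN. They hold unconditionally for statistical-query algorithms.

**Corollary 2** (Efficient repair radius). *For nonconstant $K^\star$, let $D_{\rm sgn}(K^\star)$ be the edit distance to the nearest other table linked to it. Then*

$$\rho_{\rm eff}(K^\star)=\lfloor(D_{\rm sgn}(K^\star)-1)/2\rfloor.$$

**Proposition 3** (Lock-free tables). *A lock-free table is linked only to its row and column permutations. Consequently:*

*(a) If the supplied table is lock-free, one can efficiently decide whether the true table is a permutation of it.*

*(b) If $K^\star$ is lock-free and $D(K^\star)>0$, then $\rho_{\rm eff}(K^\star)=\rho(K^\star)$.*

*(c) One efficient algorithm recovers $K^\star$, together with concept classifiers of error $o(1)$, whenever $K^\star$ is lock-free and $\Delta>0$.*

The number of labels determines which behavior is typical.

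**Theorem 4** (Two-thirds law). *Random tables below have independent uniform entries, and probabilities are taken as $n\to\infty$.*

*(a) Suppose $n\ge100$ and $q\le2n/3-2\lceil\log_2n\rceil$. Two tables are linked if and only if their label counts agree. Every nonconstant table has $\rho_{\rm eff}=0$, whereas a random table has $\rho=\Omega(n)$ with probability $1-o(1)$.*

*(b) Fix $\varepsilon>0$ and suppose $q\ge(2/3+\varepsilon)n$. With probability $1-o(1)$, a random table is lock-free and satisfies*

$$\rho_{\rm eff}=\rho=(1-o(1))n.$$

The first two conditions in Equation 3 leave spaces of dimension at least $n-q$. Without a lock, $\Gamma^K$ multiplies these spaces into $\mathbb R^q$ without zero divisors. Topology then forces $q\ge2(n-q)-O(\log n)$.

For the converse, we randomize the table through local switches that preserve all row and column label counts. The two spaces stay fixed while the bilinear equations become independent. A degree count shows that these equations have no solution with both vectors nonzero, even over $\mathbb C$.

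## 6 CONSEQUENCES

### 6.1 Addition attains its certified radius

For addition,

$$n^2\sum_y\Gamma_y(\alpha,\beta)X^y=\Big(\sum_u\alpha(u)X^u\Big)\Big(\sum_v\beta(v)X^v\Big).$$

A product of nonzero polynomials is nonzero, so addition is lock-free. Theorem 3 of Anonymous (2027) gives $D=2(n-1)$. Hence $\rho_{\rm eff}=n-2$. Every larger corruption with positive margin is also recoverable, by an algorithm that is not told that the intended program is addition.

### 6.2 Comparison and modular addition can conceal large errors

For $q\le n/2$, linear algebra suffices to find a lock. Choose $\alpha\ne0$ with $\Gamma(\alpha,\mathbf 1)=0$. Its entries sum to zero, so the $q$ equations $\Gamma(\alpha,\beta)=0$ are dependent. Equation 3 then places at most $2q-1<n$ conditions on $\beta$. Thus, for $n\ge6$, three-way comparison is linked to every three-label table with the same label counts.

Many labels do not protect every table. For a Latin square, $\Gamma$ multiplies sum-zero vectors into sum-zero vectors. Without a two-sided lock, this gives a real division algebra of dimension $n-1$. Such algebras have dimension $1$, $2$, $4$, or $8$ (Bott & Milnor, 1958; Kervaire, 1958). Addition modulo ten is therefore linked to every Latin square on the same ten labels.

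### 6.3 A large margin can coexist with one unrepairable cell

Take a random binary table $K^\star$. Exchange two unequal entries to obtain $K'$, and let $K$ contain just one of these changes. Since $D(K')\ge D(K^\star)-4$, the margin is at least $D(K^\star)-6=\Omega(n)$ whichever table is true. Yet no efficient algorithm can determine which of the two cells is wrong.

This obstacle is computational. The concept learner's outputs have polynomial description length, so polynomially many examples estimate the label error of all candidate classifiers and tables. Exhaustive search then finds the nearest explanation with negligible error, which is the certified repair (Appendix A.3).

## 7 LIMITATIONS AND CONCLUSION

We treat two conditionally independent slots, uniform concepts, and statistical-query learnability. The algorithm enumerates guesses and takes time $d^{O(n^2)}$, with an implied constant that depends on $\mathcal L$. It establishes tractability for fixed tables and is not a practical training method. The hard images are synthetic. The results do not explain an individual SVHN failure, and natural images may permit repair of a locked table.

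Within this model, the gap between identifiable and recoverable repair has an exact description. Identifiability is governed by distance to a permuted table, and efficient repair by distance to a linked table. For almost all tables these distances agree above $2n/3$ labels. Below that threshold the second distance is two, however large the first.

## A PROOFS

Table 2: What each result relies on.

| Result | External input | Status |
|---|---|---|
| Detection and repair algorithms | concentration inequalities | unconditional |
| Hardness for statistical queries | Bessel's inequality | unconditional |
| Hardness for polynomial time | LPN | conditional |
| Locks below the threshold | Ginsburg (1963), Davis (1984) | every table |
| No locks above the threshold | Erdős (1945), Bézout's theorem | almost every table |

### A.1 Distinguishing unlinked tables

Fix a rational $\epsilon$ with $0<\epsilon<\min\{1,\delta_{\rm sgn}(K,K')/2\}$. Take $d$ large enough that $\eta\le\epsilon/4$, and assume $\tau\le1$.

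A *position* $(h,h')$ consists of two pairs of classifiers, any of which may be absent. Its *indicators* in slot $i$ are the constant $1$ and the functions $\mathbb 1\{h_i=a\}$ and $\mathbb 1\{h'_i=a\}$ for the classifiers present. For each position, estimate once the moments in Equation 1 for all pairs of indicators. Use accuracy $\epsilon/2$ and a fixed finite grid.

To defend a position for $K$, choose a row-stochastic $A'_i$ for each present $h'_i$ and a unit vector $\alpha_i$ for each absent $h_i$. Declare the profiles of the three kinds of indicator to be $\mathbf 1$, $e_a$, and $A'_ie_a$. The position is *defensible for $K$* if some choice satisfies:

* **(D1)** For every pair of indicators, $\Gamma^K$ at their declared profiles is within $\epsilon$ of the estimated moments.
* **(D2)** $\|\Gamma^K\|\le\epsilon$ at every pair consisting of some $\alpha_i$ and either a declared profile or the chosen unit vector of the other slot.

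Exchange the roles of $h$ and $h'$ to define defensibility for $K'$. Both properties are decided by finite lookup from the estimates.

No position is defensible for both tables. Otherwise, pair the two declared profiles of each indicator, and add $(\alpha_i,0)$ and $(0,\alpha'_i)$ for the absent classifiers. These are lists of the form in Table 1. By (D1) and (D2), their discrepancy in Equation 2 is at most $2\epsilon<\delta_{\rm sgn}$, a contradiction.

**Lemma 5** (Extension). *A polynomial-time procedure maps any position $(h,h')$ to a list of positions $(\tilde h,h')$, where $\tilde h$ fills in zero or more absent entries of $h$. Suppose $K$ is true and the entries of $h$ are accurate. With probability $1-2^{-\Omega(d)}$, some listed position has accurate entries in $\tilde h$ and is defensible for $K$.*

*Proof.* Set $\Lambda=5^n$, $\lambda=\epsilon/(2\Lambda)$, and $\zeta=\lambda\tau/(13\Lambda)$.

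*States.* A state holds an extension of $h$. For each slot still empty, it also holds features $f_1,\dots,f_r$ and guessed profiles $\tilde f_1,\dots,\tilde f_r$. Initially $r=1$, $f_1=1$, and $\tilde f_1=\mathbf 1$. A state is *good* if its classifiers are accurate and, for all $j$,

$$\|\bar f_j\|\le2,\qquad \mathrm{dist}\big(\bar f_j,\mathrm{span}(\bar f_1,\dots,\bar f_{j-1})\big)\ge\tfrac12,\qquad\|\tilde f_j-\bar f_j\|\le\zeta.$$

In a good state,

$$\|a\|_1\le\Lambda\Big\|\sum_ja_j\bar f_j\Big\|\quad\text{for all }a.\tag{4}$$

Indeed, the last coefficient is at most twice the norm of the sum. Removing its term multiplies that norm by at most five, and induction gives the bound.

The *probes* of a slot are its stored features and its indicators. Let $O_1\alpha$ list $\Gamma^K(\alpha,\bar g)$ over the probes $g$ of slot 2, and define $O_2$ symmetrically. In a good state, $\|O_i\alpha\|\le2\|\alpha\|$. By Equation 1, fresh examples give an estimate $\hat o(f)$ within $\zeta$ of $O_i\bar f$. This requires no knowledge of the table.

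*Children of a state.* For each empty slot, run $\mathcal L$ independently $d$ times, enforcing its time bound. Answer a query $\phi$ by $\sum_j\hat a_j\tilde f_j$, where $\hat a$ solves the linear program

$$\min_{\|a\|_1\le2\Lambda}\Big\|\hat o(\phi)-\sum_ja_j\hat o(f_j)\Big\|.$$

Each returned classifier gives a child that fills the slot. Each query gives children that append

$$f=\Big(\phi-\sum_ja_jf_j\Big)\Big/\omega'$$

with a guessed profile. We try all $a\in\frac{\zeta}{8n}\mathbb Z^r$ with $\|a\|_1\le2\Lambda$, all $\omega'\in\zeta\mathbb Z\cap[\zeta,2]$, and all guesses in $\zeta\mathbb Z^n\cap[-2,2]^n$.

Explore this tree to depth $2n$ and list the positions of all its states. There are $d^{O(n^2)}$ states. Every feature is bounded by $(3\Lambda/\zeta)^{2n}$, so polynomially many examples make all estimates correct with probability $1-2^{-\Omega(d)}$.

*Progress.* Consider a good state, and let $U_i$ be the span of the stored features' true profiles in an empty slot $i$. Suppose

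$$\|O_i\alpha\|\ge\lambda\|\alpha\|\quad\text{for all }\alpha\in U_i.\tag{5}$$

For a query $\phi$, let $\omega=\mathrm{dist}(\bar\phi,U_i)\le1$, attained at $\sum_ja_j^*\bar f_j$. Equation 4 gives $\|a^*\|_1\le2\Lambda$. Estimation changes the linear program's objective by at most $3\Lambda\zeta$. Comparing $\hat a$ with $a^*$ therefore gives

$$\Big\|O_i\sum_j(\hat a_j-a^*_j)\bar f_j\Big\|\le4\omega+6\Lambda\zeta.$$

By Equation 5, the answer has error at most $\omega+(4\omega+6\Lambda\zeta)/\lambda+2\Lambda\zeta$. This is at most $\tau$ if $\omega\le\zeta$.

Couple a run to one in which every invalid answer is replaced by the true profile. The corrected run succeeds with probability at least $1/2$, and the runs agree until the first replacement. Thus, except with probability $2^{-\Omega(d)}$, one of the $d$ runs either returns an accurate classifier or asks a query with $\omega>\zeta$.

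The first outcome gives a good child. In the second, round $a^*$ toward zero on its grid and choose $\omega'\in[\omega,2\omega]$. The new profile has norm at most $(\omega+\zeta/4)/\omega'\le2$ and distance $\omega/\omega'\ge1/2$ from $U_i$. One guess is within $\zeta$ of it, so again there is a good child.

*Termination.* Along a chain of good states, each slot receives at most $n-1$ new features and one classifier. The tree therefore contains a good state in which every empty slot violates Equation 5. Choose unit vectors $\alpha_i\in U_i$ with $\|O_i\alpha_i\|<\lambda$, and declare the true confusion matrices of $h'$.

Condition (D1) holds because $2\eta+\epsilon/2\le\epsilon$. For (D2), pairing $\alpha_i$ with a declared profile gives at most $\lambda+\eta\le\epsilon$. Pairing $\alpha_1$ with $\alpha_2$ gives at most $\Lambda\lambda\le\epsilon$ by Equation 4. □

*Proof of Theorem 1(a).* Two players, one for each table, move alternately from the empty position. A player applies the procedure of Lemma 5 to their own pair and selects a listed position defensible for their own table. A player with no such move loses.

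After the first move, leaving the position unchanged would make it defensible for both tables. Every later move therefore adds a classifier, and play lasts at most five moves. Build the entire game tree, which has polynomial size, and solve it by backward induction.

With probability $1-2^{-\Omega(d)}$, Lemma 5 holds at every node where its hypothesis does. The player with the true table can then always move while keeping their classifiers accurate. That player wins, so we return the winner's table. □

### A.2 Linked tables are indistinguishable

*Proof of Theorem 1(b).* Let $W_i$ be the span of $G_i$ in a signed cross-shortcut. By bilinearity,

$$\Gamma^K(\alpha,\beta)=\Gamma^{K'}(\alpha',\beta')\quad\text{for }(\alpha,\alpha')\in W_1,\ (\beta,\beta')\in W_2.\tag{6}$$

We may take all entries algebraic, so the distributions below can be sampled with exponentially small error.

*Choosing channels.* Call slot $i$ *hidden for $K$* if $W_i$ contains $(\alpha_i,0)$ with $\|\alpha_i\|=1/3$. Otherwise set $\alpha_i=0$. Define $\alpha'_i$ symmetrically. Choose row-stochastic matrices $M_i,M'_i$ as follows.

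* If the slot is hidden for both tables, let all entries equal $1/n$.
* If it is not hidden for $K$, its list contains the pairs $(e_a,Ae_a)$. Take $(M_i,M'_i)=(I,A)$.
* In the remaining case, take $(M_i,M'_i)=(A',I)$.

Always $(M_ie_a,M'_ie_a)\in W_i$. If the slot is hidden for neither table, then $(A'A\beta-\beta,0)\in W_i$ forces $A'A=I$. A stochastic matrix with a stochastic inverse is a permutation matrix. Hence each table's matrix is a permutation whenever the slot is not hidden for it.

*Images.* Draw a uniform key $s\in\mathbb F_2^d$. Under $K$, an image of concept $u$ in slot $i$ contains a tag $\xi_i$ and a ciphertext.

* With probability $1-1/d$, the tag is a *name* drawn from row $u$ of $M_i$.
* Otherwise it is a *hint* $(j,z)$. The index $j$ is uniform in $\{1,\dots,d\}$, and the sign $z$ has mean $(-1)^{s_j}\alpha_i(u)$.
* For each of the $\ell=\lceil\log_2n\rceil$ bits $m$ of $u$, the ciphertext contains $d$ independent pairs $(r,\langle r,s\rangle+\nu+m)$.

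Under $K'$, use $M'_i$ and $\alpha'_i$.

*One concept learner works for both tables.* For each $j$, query the feature equal to $z$ on hints with index $j$ and zero elsewhere. Its profile is $(-1)^{s_j}\alpha_i/d^2$, or the same with $\alpha'_i$. Use tolerance $\tau=1/(4d^2)$. If the slot is hidden, the signs of the answers in some coordinate give $s$ or its complement. This yields $2n$ candidate keys, each with a majority-vote decoder. Add the $n!$ classifiers that apply a permutation to the name.

For large $d$, some candidate has error at most $1/d$ on every class. Further queries estimate all class errors and select a candidate with error at most $2/d$.

*Tags reveal neither table nor key.* Under $K$, the likelihood of a tag, as a vector indexed by $u$, is either $(1-1/d)M_ie_a$ or $(\mathbf 1+z(-1)^{s_j}\alpha_i)/(2d^2)$. Together with its likelihood under $K'$ and any key, it forms an element of $W_i$. Equations 1 and 6 show that $(\xi_1,\xi_2,y)$ has the same law $\mu$ under both tables and all keys. Let $\mu_0$ attach independent uniform ciphertexts to $\mu$.

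*Reduction from LPN.* Work under $K$ and condition on $(\xi_1,\xi_2,y)$. For a hint $(j_i,z_i)$, put $a_i(c)=z_i\alpha_i(c_i)$ and $\sigma_i=(-1)^{s_{j_i}}$. For a name, put $a_i=0$ and $\sigma_i=1$. The posterior of $c$ is

$$p_0(c)\,(1+\sigma_1a_1(c))(1+\sigma_2a_2(c)),$$

where $p_0\ge0$ does not depend on $s$. Since $(\alpha_i,0)\in W_i$, Equation 6 shows that $p_0a_1$, $p_0a_2$, and $p_0a_1a_2$ each sum to zero. As $|a_i|\le1/3$, the posterior is the uniform mixture of three probability distributions:

$$p_0(1+3\sigma_1a_1),\qquad p_0(1+3\sigma_2a_2),\qquad p_0(1+3\sigma_1\sigma_2a_1a_2).$$

Each depends on the key through one known parity $\langle w,s\rangle$.

A simulator draws from $\mu$, selects a mixture component, and samples a concept pair for each value of its parity. Every bit of the correct pair then has the form $m=m_0+m_1\langle w,s\rangle$ with known $m_0,m_1$. It converts each fresh challenge sample $(r,b)$ into

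$$(r+m_1w,\ b+m_0).$$

If $b=\langle r,s\rangle+\nu$, this is a correctly distributed ciphertext pair for $m$. If the challenge is uniform, so is the result. Thus LPN makes the data under $K$ indistinguishable from $\mu_0$. The same holds under $K'$.

*Statistical queries.* Use one noiseless pair per bit instead. The concept learner still works. Write the two ciphertexts together as $(R,b)\in\mathbb F_2^{2\ell\times d}\times\mathbb F_2^{2\ell}$. Fourier expansion of the posterior shows that the density relative to $\mu_0$ is $1+\chi_s$, where

$$\chi_s=\sum_{w\in\mathbb F_2^{2\ell}\setminus\{0\}}\kappa_{s,w}(\xi_1,\xi_2,y)\,(-1)^{\langle w,\,b+Rs\rangle},\qquad|\kappa_{s,w}|\le1.$$

Averaging first over $b$ and then over $R$ shows that the $\chi_s$ are orthogonal in $L^2(\mu_0)$, with squared norms at most $4^\ell$. As in Blum et al. (1994), Bessel's inequality implies that a query's expectation differs from its value under $\mu_0$ by more than $\tau'$ for at most $4^\ell/\tau'^2$ keys.

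Fix the algorithm's coins and answer according to $\mu_0$. Under either table, all $Q$ answers are valid except for a fraction $Q4^\ell/(\tau'^22^d)$ of keys. Averaging over the coins proves the bound. □

### A.3 Repair radius and lock-free tables

*Proof of Corollary 2.* Consider all tables within $t$ edits of $K$. Return a candidate if it is unlinked to every other candidate and wins all its pairwise tests. Otherwise abstain. A wrong candidate is linked to the truth or loses to it, so the algorithm is sound. If $2t<D_{\rm sgn}(K^\star)$, it returns $K^\star$.

If $2t\ge D_{\rm sgn}(K^\star)$, some $K$ is within $t$ edits of both $K^\star$ and a different linked table. Sound recovery of $K^\star$ would distinguish them, contradicting Theorem 1(b). □

We also use the mixture representation of Anonymous (2027). Given classifiers $h_1,h_2$, draw concept maps by sampling each value independently from the corresponding row of the confusion matrix. For any table, the classifiers' label error equals the expected fraction of cells violated by these maps. In particular, label error below $n^{-2}$ implies that the table has a zero-loss remapping. This justifies the exhaustive search in Section 6.3.

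*Proof of Proposition 3.* Let a lock-free $K$ be linked to $K'$, with spans $W_1,W_2$. Suppose $(\alpha,0)\in W_1$ with $\alpha\ne0$. The list for slot 2 contains either some $(\beta,0)$ or all $(e_b,Ae_b)$. Equation 6 gives a two-sided lock in the first case and a one-sided lock in the second. By symmetry, neither slot is hidden for $K$.

Each $W_i$ therefore contains all $(\beta,A_i\beta)$, and $A_i$ is invertible. If it contained $(0,\alpha')$ with $\alpha'\ne0$, it would contain $(A_i^{-1}\alpha',0)$. So neither slot is hidden for $K'$. As in Appendix A.2, both $A_i$ are permutations. Equation 6 at coordinate vectors now says that $K'$ is a permutation of $K$.

For (a), accept if some permutation of the supplied table wins against every table outside its permutation class. If the truth is in the class, it qualifies. Otherwise every member loses to the truth. Part (b) follows from Corollary 2.

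For (c), apply (a) to every lock-free table. This identifies the permutation class of $K^\star$. Since $\Delta>0$, its unique member nearest to $K$ is $K^\star$.

To obtain classifiers, apply Lemma 5 to the empty position, noting that the lemma holds for any fixed $\epsilon\in(0,1)$. By compactness and lock-freeness, (D2) is impossible with an empty slot once $\epsilon$ is small enough. The list therefore contains a complete accurate pair. The complete pair with least error on fresh examples has label error at most $2\eta+o(1)$ under $K^\star$. Since $\Delta>0$, every nonidentity remapping violates a cell of $K^\star$. The mixture representation bounds each class error by $n^2(2\eta+o(1))$. □

### A.4 Locks below the threshold

A bilinear map is *nonsingular* if it vanishes only when an argument is zero. We use two published results.

* **Ginsburg (1963).** If a nonsingular bilinear map $\mathbb R^m\times\mathbb R^m\to\mathbb R^{k+1}$ exists and $k>m-1$, then $\mathbb{RP}^{m-1}$ immerses in $\mathbb R^k$.
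* **Davis (1984).** If $j\ge1$ has $w$ ones in its binary expansion, then $\mathbb{RP}^{2(j+w-1)}$ does not immerse in $\mathbb R^{4j-2w}$.

*Proof of Theorem 4(a), apart from the bound on $\rho$.* Put $\ell=\lceil\log_2n\rceil$ and $m=n-q$. The hypotheses give $q\le2m-6\ell$ and $m\ge6\ell$. Each of the first two conditions in Equation 3 has a solution space of dimension at least $m$. Without a two-sided lock, $\Gamma^K$ is nonsingular on $m$-dimensional subspaces of these spaces. Pad its target to dimension $2m-6\ell+1$. Ginsburg's theorem immerses $\mathbb{RP}^{m-1}$ in $\mathbb R^{2m-6\ell}$.

Take $j=\lfloor(m-1)/2\rfloor-\ell+1$. Then $j\ge1$ and $w\le\ell$, so

$$2(j+w-1)\le m-1,\qquad4j-2w\ge2m-6\ell.$$

Restricting the immersion to a projective subspace contradicts Davis's theorem.

Every table thus has a two-sided lock, so equal label counts imply linkage. The converse follows from the pair $(\mathbf 1,\mathbf 1)$ in Equation 2. Exchanging two unequal entries gives $D_{\rm sgn}=2$, and Corollary 2 gives $\rho_{\rm eff}=0$. □

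### A.5 No locks above the threshold

We use the Littlewood–Offord bound of Erdős (1945): a sum of $M$ nonzero real numbers with independent uniform signs takes any given value with probability at most $M^{-1/2}$. A generic real projection extends this to complex numbers. Combining anti-concentration with Bézout's theorem is in the spirit of Kozma & Zeitouni (2013).

**Lemma 6** (Random sections). *Let $X$ be an irreducible complex projective variety, and let $F_1,\dots,F_N$ be independent random linear forms. Let $0<\kappa\le1$. Suppose that every $z\in X$ satisfies $\Pr[F_j(z)=0]\le\kappa$ for all but at most $r$ indices, which may depend on $z$. Then*

$$\Pr[\text{the forms have a common zero on }X]\le\deg(X)\,2^N\kappa^{N-\dim X-r}.$$

*Proof.* Reveal the forms in order and maintain a list of irreducible varieties, initially $X$. If $F_j$ vanishes identically on a listed $Z$, keep $Z$. Otherwise replace it by the irreducible components of $Z\cap\{F_j=0\}$. These have smaller dimension and total degree at most $\deg Z$.

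Call a step *unlikely* for $Z$ if $Z$ is kept although the probability of this was at most $\kappa$. Give each listed variety weight $\deg(Z)\kappa^{-k}$, where $k$ counts the unlikely steps in its ancestry. By independence, each step at most doubles the expected total weight.

Suppose a point $z$ survives. Along an ancestry containing $z$, at most $\dim X$ steps lower the dimension. Every remaining step that is not unlikely has $\Pr[F_j(z)=0]>\kappa$, so there are at most $r$ such steps. The final total weight is therefore at least $\kappa^{-(N-\dim X-r)}$. Markov's inequality completes the proof. □

*Proof of lock-freeness in Theorem 4(b).* Assume $\varepsilon<1/20$ and put $N=\lceil(2/3+\varepsilon/2)n\rceil$. Constants below may depend on $\varepsilon$.

Merge labels into $N$ *active* classes of size $\max\{1,\lfloor q/(2N)\rfloor\}$ and one *background* class. Each active label has probability $p=\Theta(1/n)$, and the background has probability $p_0=\Omega(1)$. Merging preserves locks. As $N+1<n$, a one-sided lock of the merged table extends to a two-sided lock. It suffices to exclude nonzero complex solutions of Equation 3 for the active labels.

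Let $U,V\subseteq\mathbb C^n$ be the solution spaces of the first and second conditions, respectively. Split $\mathcal V$ into groups of size $b=\lceil\log n\rceil$, leaving fewer than $b$ singletons. A set is *splitting* if it separates at least $\delta nb/4$ unordered pairs lying in a common group. We choose the constant $\delta\in(0,\varepsilon/4)$ below.

**Step 1: the linear equations.** We show that, with probability $1-o(1)$:

1. $\dim U,\dim V\le n-N+\delta n$.
2. For every nonzero vector in $U$ or $V$, some union of its level sets is splitting.

By symmetry, consider $U$. Reveal the positions of the active labels one label at a time. Each unassigned cell receives the next label independently with probability $\Theta(1/n)$. Stop if a row has fewer than $p_0n/2$ unassigned cells. Background cells remain unassigned, so this occurs with probability $o(1)$.

Before stopping, the next label's row counts are independent, and each takes the values zero and one with probability at least a constant $c>0$. Each count can thus be represented as a fair bit with probability $2c$. For a fixed $\alpha$ with $k\ge1$ nonzero coordinates, Littlewood–Offord gives

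$$\Pr[\Gamma_y(\alpha,\mathbf 1)=0\mid\text{past}]\le\min\{1-c,\ O(k^{-1/2})\}.\tag{7}$$

The current solution space always has dimension at least $n-N\ge n/4$. It therefore contains a vector with at least $n/4$ nonzero coordinates. By Equation 7, the expected number of labels that fail to lower its dimension is $O(\sqrt n)$. Markov's inequality gives the first claim.

For the second, fix a set $S$ of $\lfloor\delta n\rfloor$ indices. The vectors that are constant within each group outside $S$ form a space of dimension at most $2\delta n$. While its surviving subspace is nonzero, each label lowers that subspace's dimension with probability at least $c$. If $\delta\le c/8$, a Chernoff bound shows that a nonzero vector survives all $N$ labels, without stopping, with probability at most $e^{-cn/12}$. Choose $\delta$ so that there are at most $e^{cn/24}$ sets $S$, and take a union bound.

Thus every nonzero $\alpha\in U$ has more than $\delta n$ coordinates that differ from a chosen most frequent value of their group. A group with $k$ such coordinates has at least $bk/2$ unequal pairs. There are therefore at least $\delta nb/2$ unequal pairs within groups. A random union of level sets separates half of them in expectation, proving the second claim.

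**Step 2: independent switches.** A *tile* is a product of two groups of size $b$. Call it a *$y$-switch* if:

* the active label $y$ occurs exactly twice, in different rows and columns;
* the other two corners of the resulting rectangle are background;
* no other active label repeats in the tile.

Exchanging the rectangle's diagonals is a probability-preserving involution on $y$-switches. It preserves the rectangle and all row and column label counts, so it preserves $U$ and $V$.

For a given rectangle in a tile, the probability of a $y$-switch on that rectangle is

$$2p^2p_0^2\big(1-O(b^4/n)\big)\ge p^2p_0^2.$$

Within a tile, these events are disjoint over rectangles and labels. Different tiles are independent.

For splitting sets $S,T$, a switch is *crossing* if $S$ separates its two rows and $T$ separates its two columns. The expected number of crossing $y$-switches is at least

$$2M:=(\delta nb/4)^2p^2p_0^2=\Theta(b^2).$$

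Fix a set $Y$ of $\lceil\delta n\rceil$ active labels. Its total number of crossing switches is a sum of independent indicators. This total is below $M|Y|$ with probability at most $e^{-M\delta n/4}$. There are at most $8^n$ triples $(S,T,Y)$, and $M\to\infty$. Hence, with probability $1-o(1)$, every splitting pair has at least $M$ crossing switches for all but at most $\delta n$ labels.

**Step 3: the bilinear equations.** Condition on the table up to the orientations of its switches. The conclusions of Steps 1 and 2 depend only on this information, and we assume they hold. The orientations are independent fair bits. Each active form $\Gamma_y$ depends only on the $y$-switches, so these forms are independent.

Fix nonzero $\alpha\in U$ and $\beta\in V$, and choose splitting unions of their level sets. Reversing a crossing switch changes $\Gamma_y(\alpha,\beta)$ by

$$\pm n^{-2}(\alpha(u)-\alpha(u'))(\beta(v)-\beta(v'))\ne0.$$

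Therefore $\Pr[\Gamma_y(\alpha,\beta)=0]\le M^{-1/2}$ for all but at most $\delta n$ labels.

The forms $\Gamma_y$ are linear on the Segre embedding of $\mathbb P(U)\times\mathbb P(V)$. This variety is irreducible and has dimension at most $2(n-N+\delta n)$. Its degree is $\binom{\dim U+\dim V-2}{\dim U-1}\le4^n$. Lemma 6 bounds the probability of a solution by

$$8^nM^{-(3N-2n-3\delta n)/2}\le8^nM^{-3\varepsilon n/8}=o(1).\qquad\square$$

### A.6 The certified radius of a random table

We finish Theorem 4 with the asymmetry argument of Erdős & Rényi (1963). At most $(2n^2)^r$ permutation pairs move exactly $r$ indices in total, where $2\le r\le2n$. Each moves a number $C$ of cells satisfying

$$C\ge rn-r^2/4\ge\max\{rn/2,\ 2n-1\}.$$

Along the cycles of the cell permutation, partition the $C$ comparisons between a cell and its image into three matchings. Within each matching, agreements are independent and have probability $1/q$.

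For any $q\ge2$, the largest matching has at least $rn/6$ comparisons. By Hoeffding's inequality, fewer than $rn/24$ disagree with probability at most $e^{-rn/48}$. A union bound gives $D\ge n/12$ with probability $1-o(1)$. This completes part (a).

Now suppose $q\ge2n/3$ and fix $\theta>0$. The probability of at least $\theta C$ agreements is at most $3\cdot2^Cq^{-\theta C/3}$. The same union bound gives $D\ge(1-\theta)(2n-1)$ with probability $1-o(1)$. A row transposition gives $D\le2n$, so $\rho=(1-o(1))n$. Appendix A.5 and Proposition 3(b) now prove part (b). □
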